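# Exact minimax sup-norm risk in random design regression with heavy-tailed, contaminated or vanishing noise

Claude

*Autonomous unpublished manuscript*

**Abstract:** A Hölder function on $[0,1]^d$ is observed at random points. The conditional law of the noise is only known to lie in a given class, which may vary with the sample size. For every smoothness and dimension, we find the minimax sup-norm error up to a factor $1+o(1)$, and an estimator that attains it without knowing the design density. The noise class enters through a single Hellinger profile. The known Gaussian constant remains valid under a bound on the variance alone. New explicit constants arise under a moment of order $p<2$, under Huber contamination, and for small noise.

**Key Words:** nonparametric regression, exact constant, uniform norm, heavy tails, contamination.

**AMS subject classification:** 62G08, 62G20, 62G35

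## 1 Introduction

We wish to recover a function $f$ on $I=[0,1]^d$ from

$$Y_i=f(X_i)+\xi_i,\qquad i=1,\dots,n,\tag{1}$$

where the pairs $(X_i,\xi_i)$ are i.i.d. The $X_i$ have an unknown continuous density $\mu$ with $\mu_0=\min_I\mu>0$. The law $\nu(x,\cdot)$ of $\xi_i$ given $X_i=x$ is unknown and may vary with $x$. It is only required to belong to a known class $\mathcal N=\mathcal N_n$.

Write $\beta=m+\alpha$, with $m\ge0$ an integer and $0<\alpha\le1$. A *box* is a product of $d$ closed nondegenerate intervals, possibly unbounded. For a box $W$, put

$$\Sigma(\beta,L;W)=\{f\in C^m(W):\ |\partial^jf(x)-\partial^jf(y)|\le L|x-y|^\alpha\ \text{ for } |j|=m,\ x,y\in W\},$$

where $|x-y|$ is the Euclidean distance. The function $f$ lies in $\Sigma_Q=\{f\in\Sigma(\beta,L;I):\|f\|_\infty\le Q\}$, where $L,Q>0$ are fixed.

Fix a continuous weight $v\ge0$ on $I$, not identically zero; the main case is $v=1$. Fix also a continuous nondecreasing loss $w$ with $w(0)=0$ and $w(u)\le W_0(1+u^\gamma)$, where $W_0,\gamma>0$. For a normalization $\rho_n$, the maximal risk of an estimator $\theta_n$ is

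$$R_n(\theta_n)=\sup_{f\in\Sigma_Q}\ \sup_\nu\ \mathbb E_{f,\nu}\,w\big(\rho_n^{-1}\|v(\theta_n-f)\|_\infty\big).$$

We look for $\rho_n$ and $\theta_n^*$ such that

$$\lim_{n\to\infty}\inf_{\theta_n}R_n(\theta_n)=\lim_{n\to\infty}R_n(\theta_n^*)=w(1).\tag{2}$$

Thus $\rho_n$ carries both the rate and the exact constant.

The first result of this type is due to Korostelev (1993), for Gaussian noise, equidistant design and $\beta\le1$. Donoho (1994) treated all $\beta$ in white noise by means of optimal recovery. For random design, Bertin (2004) proved (2) when $d=1$, $\beta\le1$, $v=1$, $\mu$ is Hölder continuous and $\mathcal N=\{N(0,\sigma^2)\}$, with

$$\rho_n=C_0'\psi_n,\qquad \psi_n=\Big(\frac{\log n}{n}\Big)^{\frac\beta{2\beta+1}},\qquad C_0'=\Big(\sigma^{2\beta}L\Big(\frac{\beta+1}{2\beta^2\mu_0}\Big)^\beta\Big)^{\frac1{2\beta+1}}.$$

Gaïffas (2007) extended this to all $\beta>0$, to the weight $v=\mu^{\beta/(2\beta+1)}$, and to an estimator free of $\mu$. These two papers are the closest to ours, and both assume Gaussian noise of fixed variance. For heavy-tailed or corrupted data, the regression results we know of determine only the order of the risk; see Du et al. (2018), Zhao and Wan (2023), and Li and Neykov (2026). The same holds for vanishing noise (DeVore et al. (2025)).

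More is known when a single number is estimated. Huber (1965) found the least favourable pairs for contamination neighbourhoods. Catoni (2012) reached the Gaussian constant for the mean under a variance bound. Van Parys and Zwart (2026) showed that, over a moment class, the optimal error exponent for the mean is a two-point Hellinger exponent, attained by a monotone M-estimator. Hellinger moduli for linear functionals go back to Donoho and Liu (1991). Korostelev and Spokoiny (1996) expressed the pointwise Bahadur risk of Lipschitz regression through a Chernoff function.

We prove (2) for all $\beta$, $d$ and $v$, along every sequence of noise classes that satisfy a duality condition and allow consistent estimation. The condition holds for classes defined by convex moment constraints, for Gaussian noise of any variance, and for contaminated versions of both. Section 2 presents the estimator, the theorem and the explicit constants. Section 3 proves the theorem, and the Appendix treats the examples.

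## 2 The estimator and the main result

For a law $P$ on $\mathbb R$, let $\check P$ be its image under $y\mapsto-y$, and let $\operatorname{aff}(P)=\int\sqrt{dP\,d\check P}$. Let $\mathcal P_t$ be the set of laws of $\xi-t$, where the law of $\xi$ ranges over $\mathcal N$. The *Hellinger profile* of $\mathcal N$ is

$$H(0)=0,\qquad H(t)=1-\sup_{P\in\mathcal P_t}\operatorname{aff}(P)\quad(t>0).$$

A *score* is an odd nondecreasing function $\chi:\mathbb R\to\mathbb R$. By the Cauchy–Schwarz inequality, every score satisfies

$$\operatorname{aff}(P)\le\Big(\int e^\chi dP\int e^{-\chi}d\check P\Big)^{1/2}=\int e^\chi dP.\tag{3}$$

**Assumption (N).** The class $\mathcal N$ is invariant under reflection (its members need not be symmetric), and:

- **(N1)** there is a Markov kernel $t\mapsto P_t\in\mathcal P_t$, $t>0$, with $\operatorname{aff}(P_t)=1-H(t)$;
- **(N2)** for all $t>0$, $\ \inf_\chi\sup_{P\in\mathcal P_t}\int e^\chi dP=1-H(t)$, the infimum being over all scores.

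By (N2), $H$ is nondecreasing. For $0\le k\le d$, let $\Omega_k=\mathbb R^k\times[0,\infty)^{d-k}$ and

$$J_k(r)=\inf\Big\{\int_{\Omega_k}H(|g(x)|)\,dx:\ g\in\Sigma(\beta,L;\Omega_k),\ g(0)=r\Big\}.\tag{4}$$

If $\beta\le1$, the function $(r-L|x|^\beta)_+$ is admissible and lies below $|g|$ for every admissible $g$. In that case

$$J_k(r)=2^{k-d}\int_{\mathbb R^d}H\big((r-L|x|^\beta)_+\big)\,dx.\tag{5}$$

For $1\le k\le d$ and $a>0$, define

$$r_k(a)=\inf\Big\{r>0:\ naJ_k(r)\ge\frac k\beta\log\frac Lr\Big\},\qquad \rho_n=\max_F\ \max_{x\in F}\ v(x)\,r_{\dim F}(\mu(x)).\tag{6}$$

Here $F$ ranges over the closed faces of $I$ of dimension at least one, including $I$ itself. For $d=1$ and $v=1$, this is simply $\rho_n=r_1(\mu_0)$. By convention, $r_0=r_d$.

We now build the estimator. It uses pairwise tests on a net, an idea due to Le Cam (1973) and Birgé (2006). Omitting the index $n$, put

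$$s=r_d(1),\qquad h=(s/L)^{1/\beta},\qquad \ell=\log(1/h),\qquad A=\log(e+\ell),\qquad\delta=s/A.$$

Partition $I$ into $\lceil1/h\rceil^d$ equal cubic cells. To each cell $K$ we attach:

- the window $W_K=(\overline K+[-Ah,Ah]^d)\cap I$;
- its type, the number of coordinates in which the projection of $K$ lies in $[Ah,1-Ah]$;
- a maximal set $\mathcal S_K\subset\Sigma_Q$ whose elements are at mutual distances greater than $\delta$ in the sup-norm $\|\cdot\|_{W_K}$ on $W_K$. This set is finite by Lemma 4 below.

Let $k(x)$ be the type of the cell containing $x$. Let $\hat\mu$ be the histogram of the $X_i$ on $\lceil\log n\rceil^d$ equal cubic bins, with each count increased by one. Put $\hat r(x)=r_{k(x)}(\hat\mu(x))$.

Set $\chi_0=0$. For $t\in\{\delta,2\delta,\dots\}$, use (N2) to choose a score $\chi_t$ such that

$$\sup_{P\in\mathcal P_t}\int e^{\chi_t}dP\le1-(1-1/A)H(t),\tag{7}$$

taking $\chi_t=0$ if $H(t)=0$. For $\phi,\phi'\in\mathcal S_K$, put $g=(\phi'-\phi)/2$, $\ t(x)=\delta(\lfloor|g(x)|/\delta\rfloor-1)_+$, and

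$$T(\phi,\phi')=\sum_{i:\,X_i\in W_K}\operatorname{sgn}(g(X_i))\ \chi_{t(X_i)}\Big(Y_i-\frac{\phi(X_i)+\phi'(X_i)}2\Big).$$

For $x\in K$ and $\phi\in\mathcal S_K$, let

$$\Delta_x(\phi)=\max\{|\phi'(x)-\phi(x)|:\ \phi'\in\mathcal S_K,\ T(\phi,\phi')\ge0\},$$

$$U_x(\phi)=\max\{\hat r(x),\ \Delta_x(\phi)-\hat r(x)\}.$$

Finally, $\theta_n^*(x)$ is the projection onto $[-Q,Q]$ of

$$\max_{\phi\in\mathcal S_K}\{\phi(x)-U_x(\phi)\}.\tag{8}$$

**Theorem 1.** *Let $\beta>0$ and $d\ge1$. Let $(\mathcal N_n)$ be any sequence of classes satisfying (N) for which $s\to0$. Then (2) holds with $\rho_n$ given by (6) and with the estimator $\theta_n^*$ above. This estimator does not depend on $\mu$, $v$ or $w$.*

Since $w$ is continuous, it suffices to prove, for all $0<\varepsilon<1/2$ and $\lambda>1$, that

$$\limsup_{n\to\infty}R_n(\theta_n^*)\le w(1+4\varepsilon),\tag{9}$$

$$\liminf_{n\to\infty}\inf_{\theta_n}R_n(\theta_n)\ge w(\lambda^{-3}).\tag{10}$$

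This is done in Subsections 3.1 and 3.2. The next three statements are proved in the Appendix.

**Proposition 1.** *Let $0\le\eta<1/2$ and $\mathcal N=\{(1-\eta)\nu+\eta\nu':\ \nu\in\mathcal N^0,\ \nu'\text{ an arbitrary law}\}$. Then (N) holds in each of the following cases.*

*(a) $\mathcal N^0$ consists of one law with a positive, even, log-concave density.*

*(b) $\mathcal N^0$ consists of the centred laws $\nu$ with $\int\Phi\,d\nu\le1$ for all $\Phi\in\mathcal F$. Here $\mathcal F$ is any reflection-invariant family of convex functions $\Phi:\mathbb R\to[0,\infty)$ with $\Phi(0)<1$, one of which satisfies $\Phi(y)/|y|\to\infty$ as $|y|\to\infty$.*

Case (b) includes bounds on a moment of order $p>1$, sub-Gaussian classes and bounded noise. It also includes the absence of noise, by taking $\mathcal F=\{jy^2:j\ge1\}$.

**Corollary 1.** *Fix $p>1$ and $\sigma>0$, and let $\mathcal N$ consist of the centred laws with $\mathbb E|\xi|^p\le\sigma^p$. Put $q=\max\{2,p/(p-1)\}$,*

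$$c_p=\begin{cases}p^{-q/2}(2-p)^{1-q/2},&p<2,\\ 1/2,&p\ge2,\end{cases}\qquad \Gamma_{k,q}=\inf\Big\{\int_{\Omega_k}|g|^q:\ g\in\Sigma(\beta,1;\Omega_k),\ g(0)=1\Big\}.$$

*Then Theorem 1 applies and, with $k=\dim F$,*

$$\rho_n\sim\max_F\max_{x\in F}\ v(x)\left(\frac{k\,\sigma^qL^{d/\beta}}{(q\beta+d)\,c_p\,\Gamma_{k,q}\,\mu(x)}\cdot\frac{\log n}n\right)^{\frac\beta{q\beta+d}}.\tag{11}$$

*Formula (11) with $p=2$ also holds for $\mathcal N=\{N(0,\sigma^2)\}$. If $\beta\le1$, then $\Gamma_{k,q}=2^{k-d}\int_{\mathbb R^d}(1-|x|^\beta)_+^q\,dx$.*

**Corollary 2.** *Let $d=1$, $\beta\le1$ and $v=1$. Theorem 1 applies in the following two cases.*

*(a) Let $\mathcal N_n=\{N(0,\sigma_n^2)\}$, with $\sigma_nL^{-1}(n/\log n)^\beta\to\varsigma\in[0,\infty)$. Then $\rho_n\sim L(u\log n/n)^\beta$, where $u=1/(2\mu_0)$ if $\varsigma=0$, and otherwise $u$ solves*

$$2\mu_0\int_0^u\Big(1-\exp\Big(-\frac{(u^\beta-x^\beta)^2}{2\varsigma^2}\Big)\Big)dx=1.\tag{12}$$

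*(b) Let $\mathcal N_n$ be the $\eta_n$-contamination of $N(0,\sigma^2)$, with $\sigma>0$ fixed and $\eta_n/\psi_n\to\eta_*\in[0,\infty)$. For a standard normal $Z$, put*

$$c(\tau)=\inf\{c\ge0:\mathbb E(|Z|-c)_+\le\tau\}\in[0,\infty],\qquad \Xi(\tau)=\mathbb E\min\{Z^2,c(\tau)^2\}.$$

*Then $\rho_n\sim C\psi_n$, where $C$ solves*

$$\frac{\mu_0}{2\sigma^2}\int_{\{g_C>0\}}g_C^2\ \Xi\Big(\frac{\eta_*\sigma}{g_C}\Big)dx=\frac1{2\beta+1},\qquad g_C(x)=C-L|x|^\beta.\tag{13}$$

*We have $C=C_0'$ if $\eta_*=0$, and $C>C_0'$ otherwise.*

**Remarks:**

(i) For Gaussian noise and $d=1$, formula (11) gives the constants of Bertin (2004) and Gaïffas (2007). For instance, $\Gamma_{1,2}=4\beta^2/((\beta+1)(2\beta+1))$ when $\beta\le1$, which yields $C_0'$.

(ii) By Corollary 1, these constants are attained uniformly over all centred noises of variance at most $\sigma^2$. Bertin's kernel estimator does not even attain the rate on this class. Indeed, let $\xi=\pm\sigma\sqrt n$ with probability $1/(2n)$ each, and $\xi=0$ otherwise. With probability tending to $1/e$, exactly one error is nonzero. It shifts that estimator by an amount of order $n^{-1/2}\psi_n^{-1/\beta}\gg\psi_n$.

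(iii) The condition $s\to0$ is necessary for uniform consistency. If $s$ stays away from zero along a subsequence, then (6) and Lemma 2(i) show that $nH(t)$ stays bounded along it, for some fixed $0<t\le Q$. The constant functions $-t$ and $t$, with response laws $P_t$ and $\check P_t$, then give samples whose affinity $(1-H(t))^n$ stays away from zero.

(iv) The estimator uses $\beta$, $L$, $Q$ and $\mathcal N$; we make no claim about adaptation to them. Only the responses are contaminated. In general, the lower bound uses the freedom of the noise law to vary with $x$.

## 3 Proofs

The letter $D$, with or without an index, denotes positive constants depending only on $\beta,L,Q,d,\mu,v,w$. All asymptotic statements are uniform in $f$, $\nu$, the cell and the point $x$. We write $h_r=(r/L)^{1/\beta}$.

For a nondecreasing $G:[0,\infty)\to[0,\infty)$ with $G(0)=0$, let $\Gamma_k(G)$ be the value of (4) with $H=G$ and $r=L=1$. The substitution $g=r\tilde g(\cdot/h_r)$ and the monotonicity of $H$ give

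$$J_k(r)=h_r^d\,\Gamma_k(H(r\,\cdot)),\qquad J_k(\lambda r)\ge\lambda^{d/\beta}J_k(r)\quad(\lambda\ge1).\tag{14}$$

Restricting functions to smaller cones shows that $J_0\le J_k\le J_d$.

### 3.1 Proof of inequality (9)

We need four deterministic lemmas and a deviation bound. Their proofs are in Subsection 3.3.

**Lemma 1.** *For each $V\ge1$ there is $B(V)\ge1$, depending only on $V,\beta,d$, with the following property. Let $W$ be a box whose sides have length at least $2V$. If $g\in\Sigma(\beta,1;W)$ and $\operatorname{Leb}\{|g|>V\}\le V$, then $|\partial^jg|\le B(V)$ on $W$ for all $0\le|j|\le m$.*

The next lemma says that problem (4) is stable, with constants that do not depend on $H$. This is what allows arbitrary sequences of noise classes.

**Lemma 2.** *There is $V_0=V_0(\beta,d)$, and for each $\lambda>1$ there is $R=R(\lambda)$ depending only on $\lambda,\beta,d$, such that the following hold for all $r>0$ and $0\le k\le d$.*

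*(i) $J_d(r)\le V_0h_r^dH(r)\le R\,J_0(\lambda r)$.*

*(ii) For each $b>J_k(r)$ there is $g\in\Sigma(\beta,L;\Omega_k)$, vanishing outside $[-Rh_r,Rh_r]^d$, with $g(0)=r/\lambda$ and $\int_{\Omega_k}H(|g|)\le b$.*

*(iii) If $W=\Omega_k\cap[-Rh_r,Rh_r]^d$, $g\in\Sigma(\beta,L;W)$ and $|g(0)|\ge\lambda r$, then*

$$\int_WH\big((|g|-r/R)_+\big)\ge J_k(r).$$

**Lemma 3.** *Let $1\le k\le d$, $a>0$, $\lambda>1$ and $r=r_k(a)$. Then $0<r\le L$, and:*

*(i) $naJ_k(r/\lambda)\le\lambda^{-d/\beta}\frac k\beta\log\frac Lr$ and $naJ_k(\lambda r)\ge\lambda^{d/\beta}\frac k\beta\log\frac Lr$;*

*(ii) $r_k(a)\le r_k(a/\lambda)\le\lambda^{\beta/d}r_k(a)$;*

*(iii) $r_k(\mu(x))$ and $\rho_n$ lie in $[s/D,Ds]$, so that $\beta^{-1}\log(L/r_k(\mu(x)))=\ell+O(1)$;*

*(iv) $nh^dH(2s)\ge\ell/V_0$, and in particular $\ell=O(\log n)$.*

**Lemma 4.** *For every cell $K$, every $\phi\in\Sigma_Q$ and every $B\ge1$,*

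$$\#\{\phi'\in\mathcal S_K:\ \|\phi'-\phi\|_{W_K}\le Bs\}\le B^D\exp(DA^D).$$

Since $s\to0$, we have $\ell\to\infty$, $A\to\infty$, $Ah\to0$ and $A^D=o(\ell)$.

Put $r(x)=r_{k(x)}(\mu(x))$. Given $f\in\Sigma_Q$, the maximality of $\mathcal S_K$ provides $\phi_K\in\mathcal S_K$ with $\|f-\phi_K\|_{W_K}\le\delta$. Define the event

$$E_\lambda=\{\Delta_x(\phi_K)>2\lambda r(x)\text{ for some cell }K\text{ and some }x\in K\}.$$

**Proposition 2.** *For each $\lambda>1$ there is $\kappa(\lambda)>0$ such that $\mathbb P_{f,\nu}(E_\lambda)\le e^{-\kappa(\lambda)\ell}$ for large $n$. Moreover, $\kappa(\lambda)\to\infty$ as $\lambda\to\infty$.*

We now derive (9). Let $x\in K$ and $\phi,\phi'\in\mathcal S_K$. As $T(\phi,\phi')=-T(\phi',\phi)$, one of these two statistics is nonnegative. Hence

$$|\phi(x)-\phi'(x)|\le\max\{\Delta_x(\phi),\Delta_x(\phi')\}\le U_x(\phi)+U_x(\phi').$$

It follows that the maximum (8) is within $U_x(\phi)$ of $\phi(x)$ for every $\phi\in\mathcal S_K$. Projection onto $[-Q,Q]$ preserves this property. Therefore

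$$|\theta_n^*(x)-f(x)|\le\delta+U_x(\phi_K).\tag{15}$$

Let $B_n=\{\sup_x|\hat r(x)/r(x)-1|\le\varepsilon\}$. Hoeffding's inequality for the bin counts, the uniform continuity of $\mu$ and Lemma 3(ii) give $\mathbb P(B_n^c)\le e^{-\sqrt n}$ for large $n$.

A cell of type $k\ge1$ lies within distance $\sqrt d(A+1)h=o(1)$ of a face of dimension $k$. For type $0$ we have $r(x)=r_d(\mu(x))$. So uniform continuity and Lemma 3(ii)–(iii) yield

$$\sup_xv(x)r(x)\le(1+o(1))\rho_n,\qquad\delta=o(\rho_n).$$

Write $Z_n=\rho_n^{-1}\|v(\theta_n^*-f)\|_\infty$. On $B_n\cap E_\lambda^c$ we have $U_x(\phi_K)\le(2\lambda-1+\varepsilon)r(x)$. By (15), for fixed $\lambda>1$ and large $n$,

$$Z_n\le2\lambda-1+2\varepsilon\quad\text{on }B_n\cap E_\lambda^c.$$

In addition, $Z_n\le2Q\|v\|_\infty/\rho_n\le De^{\beta\ell}$ always. Choose $\lambda_1$ with $\kappa(\lambda_1)>\beta\gamma$. Then

$$\mathbb E\,w(Z_n)\le w(1+4\varepsilon)+w(2\lambda_1)\,\mathbb P(E_{1+\varepsilon})+De^{\beta\gamma\ell}\big(\mathbb P(E_{\lambda_1})+e^{-\sqrt n}\big).$$

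The last two terms tend to zero by Proposition 2 and Lemma 3(iv). This proves (9).

### 3.2 Proof of inequality (10)

#### 3.2.1 Preliminaries

As in Korostelev (1993) and Bertin (2004), we use many disjoint bumps with independent signs. Here the noise law changes together with the sign.

Let the face $F$ and the point $x_n\in F$ attain the maximum in (6). Put $k=\dim F$ and $r=r_k(\mu(x_n))$. After a symmetry of the cube, we may assume that $F=[0,1]^k\times\{0\}^{d-k}$. Then $I-z\subset\Omega_k$ for all $z\in F$.

Fix $\tau>0$ with $\lambda^{-d/\beta}<1-4\tau$. By Lemma 3(i) and (iii), $n\mu(x_n)J_k(r/\lambda)<(1-4\tau)k\ell$ for large $n$. Lemma 2(ii) then gives $g\in\Sigma(\beta,L;\Omega_k)$ with

$$g(0)=r/\lambda^2,\qquad n\mu(x_n)\int_{\Omega_k}H(|g|)\le(1-4\tau)k\ell.\tag{16}$$

This function vanishes outside $[-R_1h,R_1h]^d$, where $R_1$ does not depend on $n$. Moving along the first axis to the edge of this cube, we find $|\partial^jg|\le L(R_1h)^{\beta-|j|}$ for $|j|\le m$.

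Choose points $z_1,\dots,z_M\in F$ within sup-distance $1/\ell$ of $x_n$, at mutual sup-distances at least $(2+2^{1/\alpha})R_1h$. A lattice gives $M\ge e^{(k-o(1))\ell}$. Set

$$f_\omega=\sum_{i=1}^M\omega_i\,g(\cdot-z_i),\qquad\omega\in\{-1,1\}^M.$$

Let $|j|=m$. If $x$ and $y$ lie in two different cubes $z_i+[-R_1h,R_1h]^d$, then

$$|\partial^jf_\omega(x)-\partial^jf_\omega(y)|\le2L(R_1h)^\alpha\le L|x-y|^\alpha.$$

Otherwise at most one bump contributes, and the Hölder bound is inherited from $g$. Since $\|f_\omega\|_\infty\to0$, we have $f_\omega\in\Sigma_Q$ for large $n$.

Given $X=x$, write $t=|f_\omega(x)|$. Let $Y$ have law $P_t$ if $f_\omega(x)<0$, law $\check P_t$ if $f_\omega(x)>0$, and a fixed law from $\mathcal N$ if $f_\omega(x)=0$. By (N1) and reflection invariance, this is an instance of model (1) with regression function $f_\omega$.

The following testing bound requires no condition on likelihood ratios. Its proof is in Subsection 3.3.

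**Lemma 5.** *Let $\Lambda_+,\Lambda_-$ be finite measures that are exchanged by a measurable involution, and let $\mathcal I=\frac12\int(\sqrt{d\Lambda_+}-\sqrt{d\Lambda_-})^2$. Every test between the Poisson processes with these intensities has average error probability at least $\frac12\exp(-\mathcal I-\sqrt{2\mathcal I})$.*

#### 3.2.2 Derivation of the inequality

Give $\omega$ the uniform prior. Suppose first that the sample size $N$ is Poisson with mean $(1+\tau)n$, so that the observations form a Poisson process.

Let $S_i=\{x\in I:g(x-z_i)\ne0\}$. Given $\omega$, the restrictions of the process to the sets $S_i\times\mathbb R$ and to the complement of their union are independent. The law of the $i$th restriction depends only on $\omega_i$, and the law on the complement does not depend on $\omega$. The posterior is therefore a product. Hence any rule, even a randomized one, recovers $\omega$ with probability at most $\prod_i(1-e_i)$, where $e_i$ is the Bayes error for $\omega_i$.

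The two intensities on $S_i\times\mathbb R$ are exchanged by $(x,y)\mapsto(x,-y)$. For large $n$, we have $\mu\le(1+\tau)\mu(x_n)$ on every $S_i$. By (N1) and (16), the quantity $\mathcal I$ of Lemma 5 equals

$$(1+\tau)n\int_{S_i}H(|g(x-z_i)|)\mu(x)\,dx\le(1+\tau)^2(1-4\tau)k\ell\le(1-2\tau)k\ell.$$

So $e_i\ge e^{-(1-\tau)k\ell}$ for large $n$, and $\sum_ie_i\to\infty$.

Now let $\theta_n$ be any estimator based on $n$ observations. Let $\hat\omega_i\in\{-1,1\}$ be the sign of $\theta_n(z_i)$, with zero counted as positive. When $N\ge n$, this rule can be applied to a randomly ordered subsample of size $n$ of the Poisson sample. Consequently, in the model with $n$ observations,

$$2^{-M}\sum_\omega\mathbb P_\omega(\hat\omega=\omega)\le\frac{\exp(-\sum_ie_i)}{\mathbb P(N\ge n)}\longrightarrow0,$$

uniformly in $\theta_n$.

If $\hat\omega_i\ne\omega_i$, then $|\theta_n(z_i)-f_\omega(z_i)|\ge r/\lambda^2$. By Lemma 3(iii), $v(x_n)=\rho_n/r$ is bounded away from zero, so $v(z_i)\ge v(x_n)/\lambda$ for large $n$. Thus $\hat\omega\ne\omega$ implies $\|v(\theta_n-f_\omega)\|_\infty\ge\lambda^{-3}\rho_n$. This proves (10).

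### 3.3 Proofs of the auxiliary results

#### 3.3.1 Proof of Lemma 1

There is $c>0$ such that every polynomial $\Pi$ of degree at most $m$, with sup-norm one on the unit cube, satisfies $\operatorname{Leb}\{|\Pi|\le c\}<1/2$ on that cube. Otherwise, compactness would give a polynomial of norm one vanishing on a set of measure at least $1/2$.

Each $x\in W$ lies in a cube $W'\subset W$ of side $2V$, whose volume is at least $2V$. Let $\Pi$ be the Taylor polynomial of $g$ at $x$, of degree $m$. Then $|g-\Pi|\le DV^\beta$ on $W'$, so $|\Pi|\le V+DV^\beta$ on at least half of $W'$. Hence $\|\Pi\|_{W'}\le(V+DV^\beta)/c$. Equivalence of norms on polynomials now bounds $\partial^jg(x)=\partial^j\Pi(x)$. ∎

#### 3.3.2 Proof of Lemma 2

By rescaling, we may take $r=L=1$ and replace $H$ by an arbitrary nondecreasing $G$ with $G(0)=0$. Each assertion stays true when $R$ increases, so the three can be treated separately. We begin with two observations.

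*Bounded competitors.* Fix a smooth, compactly supported $g_0\in\Sigma(\beta,1;\mathbb R^d)$ with $|g_0|\le g_0(0)=1$. Let $V_0\ge2$ bound the volume of its support. Then $\int G(|g_0|)\le V_0G(1)$, which is the first inequality of (i).

If an admissible $g$ has a strictly smaller integral than $g_0$ on $\Omega_k$, then $G(1)>0$ and $\operatorname{Leb}\{|g|\ge1\}\le V_0$. By Lemma 1, there is therefore $B_0=B_0(\beta,d)$ such that

$$\text{the infimum }\Gamma_k(G)\text{ may be restricted to }g\text{ with }\max_{|j|\le m}\|\partial^jg\|_\infty\le B_0.\tag{17}$$

*Cut-off.* Fix a smooth $\zeta$, supported in $[-1,1]^d$, with $0\le\zeta\le\zeta(0)=1$. If $g\in\Sigma(\beta,1;\Omega_k)$ and $\max_{|j|\le m}\|\partial^jg\|_\infty\le B$, then for $S\ge1$,

$$g\,\zeta(\cdot/S)\in\Sigma(\beta,\,1+DBS^{-\alpha};\,\Omega_k).\tag{18}$$

To see this, apply Leibniz's rule with $|j|=m$. The term $\zeta(\cdot/S)\partial^jg$ has $\alpha$-Hölder constant at most $1+DBS^{-\alpha}$. Every other term has sup-norm and Lipschitz constant at most $DB/S$.

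*Second inequality of (i).* Let $g\in\Sigma(\beta,1;\Omega_0)$ with $g(0)=\lambda$. Either $\operatorname{Leb}\{|g|>1\}>1$, or Lemma 1 gives $|g(x)-g(0)|\le D|x|^{\min(\beta,1)}$. In both cases $\operatorname{Leb}\{|g|\ge1\}\ge c$, with $c=c(\lambda,\beta,d)>0$. So $\int G(|g|)\ge cG(1)$.

*Assertion (ii).* Take $g$ as in (17) with $\int G(|g|)\le b$. By (18), the function $\lambda^{-1}g\,\zeta(\cdot/R)$ has the required properties as soon as $1+DB_0R^{-\alpha}\le\lambda$.

*Assertion (iii).* Suppose that no $R$ works. Then, for some $k$ and along a sequence of integers $i\to\infty$, there are functions $G_i$ and $g_i\in\Sigma(\beta,1;W_i)$, where $W_i=\Omega_k\cap[-i,i]^d$, such that $|g_i(0)|\ge\lambda$ and

$$b_i:=\int_{W_i}G_i\big((|g_i|-1/i)_+\big)<\Gamma_k(G_i)\le V_0G_i(1).\tag{19}$$

In particular, $G_i(1)>0$ and $\operatorname{Leb}\{|g_i|\ge2\}\le V_0$.

By Lemma 1 and the Arzelà–Ascoli theorem, a subsequence of $(g_i)$ converges locally uniformly, together with its derivatives up to order $m$. The limit $g$ belongs to $\Sigma(\beta,1;\Omega_k)$, is bounded along with these derivatives, and satisfies $|g(0)|\ge\lambda$. For large $i$ we then have $|g_i|-1/i\ge1$ on a fixed neighbourhood of the origin in $\Omega_k$. Hence $b_i\ge cG_i(1)$ for some $c>0$.

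By (18), we can fix $S$ so that $\bar g=\lambda^{-1/2}g\,\zeta(\cdot/S)$ belongs to $\Sigma(\beta,1;\Omega_k)$. Since $|\bar g(0)|\ge\lambda^{1/2}$, (14) gives

$$\int G_i(|\bar g|)\ge\lambda^{d/(2\beta)}\,\Gamma_k(G_i).\tag{20}$$

Let $0<\tau<1$. On the compact set $\{|\bar g|\ge\tau\}$ we have $|g|\ge|\bar g|+(\lambda^{1/2}-1)\tau$. So $|\bar g|\le|g_i|-1/i$ on this set for large $i$. As $G_i(0)=0$, it follows that

$$\int G_i(|\bar g|)\le b_i+G_i(1)\operatorname{Leb}\{0<|\bar g|<\tau\}\le b_i\big(1+c^{-1}\operatorname{Leb}\{0<|\bar g|<\tau\}\big).$$

The last measure tends to zero with $\tau$, because $\bar g$ has compact support. Fix $\tau$ so that the last factor is smaller than $\lambda^{d/(2\beta)}$. For large $i$, this contradicts (19) and (20). ∎

#### 3.3.3 Proof of Lemma 3

The inequality in (6) holds at the point $L$. It fails near zero, by Lemma 2(i) and $H\le1$. By monotonicity, it holds at every $r'>r$ and fails at every $r'<r$.

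For (i), use (14) to compare $J_k(r')$ with $J_k(r/\lambda)$ or $J_k(\lambda r)$, and let $r'\uparrow r$ or $r'\downarrow r$ respectively.

The first inequality of (ii) is clear. For the second, if $r'$ satisfies the inequality in (6) for $a$, then by (14) $\lambda^{\beta/d}r'$ satisfies it for $a/\lambda$.

Next, $J_k(r')\le J_d(r')\le R(2)J_k(2r')$ for all $r'$, by Lemma 2(i). Hence $r_d(d)\le r_k(1)\le2r_d(1/R(2))$. Together with (ii), this proves (iii).

Finally, (i) and Lemma 2(i) give

$$2^{d/\beta}d\,\ell\le nJ_d(2s)\le nV_02^{d/\beta}h^dH(2s).$$

Since $H\le1$ and $h=e^{-\ell}$, (iv) follows. ∎

#### 3.3.4 Proof of Lemma 4

The sides of $W_K$ are at most $3Ah$. Rescale $W_K$ coordinatewise onto $I$. Each function $(\phi'-\phi)/s$ becomes an element of $\Sigma(\beta,2(3A)^\beta;I)$ bounded by $B$. Split it into its Taylor polynomial at the origin and a remainder. The remainder has $C^\beta$-norm at most $DA^\beta$, and the polynomial has sup-norm at most $B+DA^\beta$.

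The unit ball of the Hölder space $C^\beta(I)$ can be covered by $\exp(Du^{-d/\beta})$ sup-norm balls of radius $u\le1$ (Kolmogorov and Tikhomirov (1959)). So the remainders are covered by $\exp(DA^D)$ balls of radius $1/(4A)$. The polynomials lie in a space of fixed dimension, and are covered by $(DA(B+A^\beta))^D$ such balls. Our functions are more than $1/A$ apart, so each pair of balls accounts for at most one of them. ∎

#### 3.3.5 Proof of Proposition 2

Call $(K,\phi')$ a *bad pair* if $\phi'\in\mathcal S_K$ and $g=(\phi'-\phi_K)/2$ satisfies $|g(x)|>\lambda r(x)$ for some $x\in K$. This is a deterministic property. The event $E_\lambda$ is the union of the events $\{T(\phi_K,\phi')\ge0\}$ over all bad pairs. Note that $g\in\Sigma(\beta,L;I)$.

*One test.* Condition on $X_i=y\in W_K$, and suppose that $t=t(y)>0$. Put $\varsigma=\operatorname{sgn}g(y)$. Then

$$\varsigma\big(Y_i-\phi_K(y)-g(y)\big)\le\varsigma\xi_i+\delta-|g(y)|\le\varsigma\xi_i-t,$$

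and the conditional law of the right-hand side belongs to $\mathcal P_t$. Since $\chi_t$ is odd and nondecreasing, (7) bounds the conditional exponential moment of the $i$th summand of $T$ by $1-(1-1/A)H(t)$. This bound is trivial when $t=0$. As $t(y)\ge(|g(y)|-2\delta)_+$, Markov's inequality and independence give

$$\mathbb P(T(\phi_K,\phi')\ge0)\le e^{-\mathcal J},\qquad\mathcal J=(1-1/A)\,n\int_{W_K}H\big((|g|-2\delta)_+\big)\,\mu.\tag{21}$$

*Distant pairs.* Lemma 4 with $B=2Q/s$ shows that there are at most $e^{D_1\ell}$ pairs in all. Fix $V\ge4$ with $\mu_0V/(2V_0)\ge D_1+\lambda$. Call a pair *distant* if $\|g\|_{W_K}>B(V)s$.

For large $n$, the sides of $W_K/h$ are at least $A\ge2V$. For a distant pair, Lemma 1 applied to $g(h\,\cdot)/s$ shows that $|g|>Vs$ on a subset of $W_K$ of measure greater than $Vh^d$. On this subset $|g|-2\delta\ge2s$. By Lemma 3(iv),

$$\mathcal J\ge\tfrac12\mu_0V\,nh^dH(2s)\ge(D_1+\lambda)\ell.$$

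So the distant pairs contribute at most $e^{-\lambda\ell}$ to $\mathbb P(E_\lambda)$.

*The remaining pairs.* There are at most $DA^dh^{-k}$ cells of type $k$. By Lemma 4, these cells carry at most $e^{(k+o(1))\ell}$ pairs that are not distant.

Consider a bad pair among these, and a point $x\in K$ with $|g(x)|>\lambda r(x)$. Take $x$ as the origin. After permuting and reflecting coordinates, $W_K$ contains $\Omega_k\cap[-Ah,Ah]^d$.

Put $u=\lambda^{1/3}$ and $r=u^2r(x)$. Since $r$ is of order $s$ and $A\to\infty$, we have $R(u)h_r\le Ah$ and $2\delta\le r/R(u)$ for large $n$. Lemma 2(iii), with $u$ in place of $\lambda$, and the uniform continuity of $\mu$ give

$$\mathcal J\ge(1-o(1))\,n\mu(x)J_k(u^2r(x)).$$

If $k\ge1$, Lemma 3 yields $\mathcal J\ge(1-o(1))u^{2d/\beta}k\ell$.

If $k=0$, put $R_*=R(\min\{u,2\})$. Lemma 2(i) gives $J_0(u^2r(x))\ge J_d(ur(x))/R_*$. Since $r(x)=r_d(\mu(x))$, Lemma 3 yields $\mathcal J\ge(1-o(1))u^{d/\beta}\ell/R_*$.

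Summing (21) over the bad pairs proves the proposition with

$$\kappa(\lambda)=\tfrac12\min\{\lambda,\ u^{2d/\beta}-1,\ u^{d/\beta}/R_*\}.\qquad∎$$

#### 3.3.6 Proof of Lemma 5

Let $\pi_\pm$ be the densities of $\Lambda_\pm$ with respect to $\Lambda=\Lambda_++\Lambda_-$, and let $b$ be the common total mass of $\Lambda_\pm$. The measure $d\Lambda_0=\sqrt{\pi_+\pi_-}\,d\Lambda$ has mass $b-\mathcal I$. Put $u=\frac12\log(\pi_+/\pi_-)$ where $\pi_+\pi_->0$, and $u=0$ elsewhere.

The two Poisson laws have densities $e^{-b}\prod_i\pi_\pm(y_i)$ with respect to $\sum_N\Lambda^{\otimes N}/N!$. Integrating their minimum shows that twice the Bayes error equals

$$e^{-\mathcal I}\,\mathbb E_0e^{-|S|},\qquad S=\sum_iu(y_i),$$

where under $\mathbb E_0$ the points $y_i$ form a Poisson process of intensity $\Lambda_0$. We have

$$\int u^2\,d\Lambda_0\le\int(e^{u/2}-e^{-u/2})^2\,d\Lambda_0\le2\mathcal I.$$

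The involution preserves $\Lambda_0$ and changes the sign of $u$, so $\int u\,d\Lambda_0=0$. Thus $\mathbb E_0S^2\le2\mathcal I$, and Jensen's inequality gives $\mathbb E_0e^{-|S|}\ge e^{-\sqrt{2\mathcal I}}$. ∎

## 4 Appendix

### 4.1 Proof of Proposition 1

Reflection invariance is clear in both cases.

**(a)** We use the construction of Huber (1965). Let $\pi$ be the density, and put $\pi_-(y)=\pi(y+t)$ and $\pi_+(y)=\pi(y-t)$. Define

$$M_t(b)=(1-\eta)\int\max\{\pi_-,b^2\pi_+\},\qquad0\le b\le1.$$

This function is continuous in $(t,b)$ and nondecreasing in $b$, with $M_t(0)=1-\eta$. Let $b=b(t)$ be the smallest solution of $M_t(b)=1$, or $b=1$ if there is none. Then $b(t)$ is measurable. Let $P_t$ have density

$$\pi_t=(1-\eta)\max\{\pi_-,b^2\pi_+\}/M_t(b).$$

Since $\pi_t\ge(1-\eta)\pi_-$, we have $P_t\in\mathcal P_t$.

The function $\chi(y)=\frac12\log(\pi_t(-y)/\pi_t(y))$ equals $\frac12\log(\pi_+/\pi_-)$ clipped at $\pm\log(1/b)$. By log-concavity, it is a score. If $b=1$, then $\chi=0$. Otherwise $M_t(b)=1$, and $\pi_t-(1-\eta)\pi_-$ is carried by the set where $\chi$ is maximal. In either case,

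$$\sup_{P\in\mathcal P_t}\int e^\chi dP=\int e^\chi dP_t=\operatorname{aff}(P_t).$$

Together with (3), this gives (N1) and (N2).

**(b)** Let $\Phi_0\in\mathcal F$ be superlinear. It makes $\mathcal N^0$ tight and uniformly integrable, so the constraints define a weakly compact set. Allow for a moment the contaminating part of $P\in\mathcal P_t$ to be a law $\nu'$ on the compact space $[-\infty,\infty]$. This does not change $H$, since moving the masses at $\pm\infty$ to $0$ cannot decrease $\operatorname{aff}(P)$.

The Hellinger affinity is weakly upper semicontinuous. So $\operatorname{aff}(P)$ is upper semicontinuous in $(t,\nu,\nu')$. An upper semicontinuous function on the product of a metric space and a compact metric space admits a Borel maximizer in the second variable (Bertsekas and Shreve (1978), Proposition 7.33). This gives (N1).

We prove (N2) by convex duality. For one moment constraint and no contamination, this property is essentially due to van Parys and Zwart (2026). If $H(t)=0$, take $\chi=0$. Otherwise, fix $a$ with $1-H(t)<a<1$. By (3), it suffices to find a score with $\sup_{\mathcal P_t}\int e^\chi dP\le a$.

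By compactness and upper semicontinuity, finitely many constraints $\Phi_0,\dots,\Phi_l$, together with centring, already force $\operatorname{aff}(P)<a$. Consider the convex set of pairs $(M,M')$ of finitely supported nonnegative measures on $\mathbb R$ whose masses sum to one. The concave function $\operatorname{aff}(M+M')$ is at most $a$ under the constraints

$$\int(y+t)\,dM=0,\qquad\int(\Phi_j(y+t)-1)\,dM\le0\quad(0\le j\le l),\qquad M'(\mathbb R)\le\eta.$$

When $\eta=0$, we fix $M'=0$ and omit the last constraint.

The inequalities are strict when $M$ is the unit mass at $-t$, which satisfies the equality. Moreover, $\int(y+t)\,dM$ takes both signs. So Slater's condition holds, and there are Lagrange multipliers $b\in\mathbb R$ and $c_j,c\ge0$ such that, for all pairs $(M,M')$,

$$\operatorname{aff}(M+M')\le\int\Psi_0\,dM+\Psi_1M'(\mathbb R),$$

where

$$\Psi_0(y)=a-c\eta+b(y+t)+\sum_jc_j(\Phi_j(y+t)-1),\qquad\Psi_1=a+c(1-\eta).$$

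Put $\Psi=\min\{\Psi_0,\Psi_1\}$ if $\eta>0$, and $\Psi=\Psi_0$ if $\eta=0$. For $P\in\mathcal P_t$,

$$\int\Psi\,dP\le(1-\eta)(a-c\eta)+\eta\Psi_1=a.\tag{22}$$

Also, $\operatorname{aff}(P)\le\int\Psi\,dP$ for every finitely supported law $P$: assign each atom to $M$ or $M'$ according to which of $\Psi_0,\Psi_1$ equals $\Psi$ there. Laws carried by $\{y,-y\}$ give $\Psi(0)\ge1$ and, for $y\ne0$,

$$2\sqrt{u(1-u)}\le u\Psi(y)+(1-u)\Psi(-y),\qquad0\le u\le1.$$

Hence $\Psi>0$ and $\Psi(y)\Psi(-y)\ge1$.

Now $\Psi_0$ is convex and $\Psi_0(-t)\le a<1\le\Psi_0(0)$. So $\Psi_0$ and $\Psi$ are nondecreasing on $[0,\infty)$. Define a score by

$$\chi(y)=-\chi(-y)=\sup_{0\le z\le y}\big(-\log\Psi(-z)\big)_+,\qquad y\ge0.$$

For $y\ge0$ we have $e^{-\chi(y)}\le\Psi(-y)$ and $e^{\chi(y)}\le\sup_{0\le z\le y}\Psi(z)=\Psi(y)$. Thus $e^\chi\le\Psi$ on $\mathbb R$, and (22) completes the proof. ∎

### 4.2 Proof of Corollary 1

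We first show that $H(t)\sim c_p(t/\sigma)^q$ as $t\to0$. This concerns the location problem only (compare van Parys and Zwart (2026)), and we include a proof for completeness. Take $\sigma=1$.

For $p\le2$, elementary maximization gives $\sqrt{1+y^2}\le1+\kappa_p|y|^p$, where

$$\kappa_2=\tfrac12,\qquad\kappa_p=(p-1)^{p-1}(2-p)^{1-p/2}p^{-p/2}\quad(p<2).$$

Apply (3) with $\chi(y)=\operatorname{arsinh}(by)$, $b>0$, so that $e^{\chi(y)}=by+\sqrt{1+b^2y^2}$. For $P\in\mathcal P_t$, this gives $\operatorname{aff}(P)\le1-bt+\kappa_pb^p(1+t)^p$. Optimizing in $b$ yields

$$H(t)\ge q^{-1}(p\kappa_p)^{-1/(p-1)}\Big(\frac t{1+t}\Big)^q=c_p\Big(\frac t{1+t}\Big)^q.$$

For $p>2$ the class is contained in the one for $p=2$, so the final bound still holds.

Conversely, any law with mean $-t$ and $L_p$-norm $1-t$ belongs to $\mathcal P_t$. For $p\ge2$, take the one carried by $\{\pm(1-t)\}$. Its affinity is $\sqrt{1-t^2/(1-t)^2}$, so $H(t)\le(1+o(1))t^2/2$.

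For $p<2$, put

$$\vartheta=\sqrt{p(2-p)},\qquad\tau=\Big(\frac t{\vartheta(1-t)}\Big)^q,\qquad z=(1-t)\tau^{-1/p}.$$

Place the masses $\tau(1\mp\vartheta)/2$ at $\pm z$ and the mass $1-\tau$ at $0$. This law has the required mean and norm, and

$$1-\operatorname{aff}=\tau\big(1-\sqrt{1-\vartheta^2}\big)=c_p\Big(\frac t{1-t}\Big)^q.$$

This proves the expansion of $H$. For a single Gaussian law, $H(t)=1-e^{-t^2/(2\sigma^2)}\sim t^2/(2\sigma^2)$.

By (17), both $\Gamma_k(H(r\,\cdot))$ and $\Gamma_{k,q}$ are infima over functions bounded by $B_0$. So (14) gives

$$J_k(r)\sim c_p\,\Gamma_{k,q}\,(r/\sigma)^q(r/L)^{d/\beta}\qquad(r\to0).$$

Here $0<\Gamma_{k,q}<\infty$, by Lemma 2(i), whose proof applies to $G(t)=t^q$. Solving (6), we find $\log(L/r_k(a))\sim\beta(q\beta+d)^{-1}\log n$, uniformly for $a$ in the range of $\mu$, and (11) follows. The value of $\Gamma_{k,q}$ for $\beta\le1$ is obtained as in (5). ∎

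### 4.3 Proof of Corollary 2

In both cases we show directly that $\rho_n$ has the stated equivalent. Then $s\to0$ by Lemma 3(iii).

**(a)** Take $r=L(u\log n/n)^\beta$ with $u>0$ fixed. Then $\beta^{-1}\log(L/r)\sim\log n$. By (5) and dominated convergence, $n\mu_0J_1(r)/\log n$ tends to the left side of (12), or to $2\mu_0u$ if $\varsigma=0$. This limit is continuous in $u$ and increases strictly from $0$ to $\infty$. The claim follows from (6).

**(b)** Take $\sigma=1$, and let $t\to0$ with $\eta/t\to\tau\in[0,\infty)$. In the construction of Subsection 4.1(a), the inequality $M_t(e^{-tc})\ge1$ reads

$$\frac\eta{1-\eta}\le e^{-t^2/2}\,\mathbb E\big(e^{tZ-2tc}-e^{-tZ}\big)_+.$$

For fixed $c\ge0$, the right side divided by $t$ tends to $\mathbb E(|Z|-c)_+$, which is strictly decreasing in $c$. Writing $b(t)=e^{-tc_t}$, we deduce that $c_t\to c(\tau)$ in $[0,\infty]$.

The optimal score is $\chi(y)=t\max\{-c_t,\min\{y,c_t\}\}$. By dominated convergence,

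$$t^{-2}H(t)=\frac1{2t^2}\int(e^\chi-1)^2\,dP_t\longrightarrow\frac{\Xi(\tau)}2.$$

Return to a general $\sigma$, and take $r=C\psi_n$ with $C>0$ fixed. We have $n\psi_n^{2+1/\beta}=\log n$ and $\beta^{-1}\log(L/r)\sim(2\beta+1)^{-1}\log n$. Since the class contains the Gaussian law, $H(t)\le t^2/(2\sigma^2)$. By (5) and dominated convergence, $n\mu_0J_1(r)/\log n$ tends to the left side of (13).

That side is continuous and nondecreasing in $C$, strictly increasing where it is positive, and goes from $0$ to $\infty$. Hence (13) has a unique root $C$, and $\rho_n\sim C\psi_n$. Finally, $\Xi(0)=1$ and $\Xi(\tau)<1$ for $\tau>0$, which gives the comparison with $C_0'$. ∎

## References

Bertin, K. (2004). Minimax exact constant in sup-norm for nonparametric regression with random design. *J. Statist. Plann. Inference*, 123:225–242.

Bertsekas, D. P. and Shreve, S. E. (1978). *Stochastic Optimal Control: The Discrete-Time Case*. Academic Press, New York.

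Birgé, L. (2006). Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré Probab. Statist.*, 42:273–325.

Catoni, O. (2012). Challenging the empirical mean and empirical variance: a deviation study. *Ann. Inst. H. Poincaré Probab. Statist.*, 48:1148–1185.

DeVore, R., Nowak, R. D., Parhi, R., Petrova, G. and Siegel, J. W. (2025). Optimal recovery meets minimax estimation. arXiv:2502.17671.

Donoho, D. L. (1994). Asymptotic minimax risk for sup-norm loss: solution via optimal recovery. *Probab. Theory Related Fields*, 99:145–170.

Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II. *Ann. Statist.*, 19:633–667.

Du, S. S., Wang, Y., Balakrishnan, S., Ravikumar, P. and Singh, A. (2018). Robust nonparametric regression under Huber's ε-contamination model. arXiv:1805.10406.

Gaïffas, S. (2007). Sharp estimation in sup norm with random design. *Statist. Probab. Lett.*, 77:782–794.

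Huber, P. J. (1965). A robust version of the probability ratio test. *Ann. Math. Statist.*, 36:1753–1758.

Kolmogorov, A. N. and Tikhomirov, V. M. (1959). ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Mat. Nauk*, 14(2):3–86.

Korostelev, A. (1993). An asymptotically minimax regression estimator in the uniform norm up to a constant. *Theory Probab. Appl.*, 38(4).

Korostelev, A. and Spokoiny, V. (1996). Exact asymptotics of minimax Bahadur risk in Lipschitz regression. *Statistics*, 28:13–24.

Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. *Ann. Statist.*, 1:38–53.

Li, Y. and Neykov, M. (2026). Minimaxity in robust nonparametric regression: from heavy-tailed to sub-Gaussian assumptions. arXiv:2611.17744.

van Parys, B. P. G. and Zwart, B. (2026). Optimal estimators for heavy-tailed mean estimation via convex analysis. arXiv:2606.27899.

Zhao, P. and Wan, Z. (2023). Robust nonparametric regression under poisoning attack. arXiv:2305.16771.
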